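# Metric Regularity on Subspaces of $L^\infty$: Lower and Upper Bounds for the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dontchev and Veliov observed that metric regularity may be lost on a subspace, and left open the question of a Lyusternik-Graves theorem in which the spaces are also approximated. We determine, up to a logarithm in the exponent, how large a subspace of $L^\infty$ must be in the worst case to preserve the regularity modulus of $n$ linear equations within a constant factor.

For a system of $n/2$ oscillators with one control, the endpoint mapping has norm at most $1$ and modulus at most $\sqrt3$. On every $N$-dimensional subspace its modulus is at least $\frac\pi2(1-\frac1n)\frac{\sqrt n}{\ln N+4}$. This bound is asymptotically exact when $\ln n\ll\ln N\ll\sqrt n$. Conversely, every bounded linear mapping of $L^\infty$ onto an $n$-dimensional space keeps its modulus, within any fixed factor greater than one, on a subspace of dimension $\exp(O(\sqrt n\ln n))$. This gives a Lyusternik-Graves theorem on subspaces for equations and conic constraint systems. For the oscillators, piecewise constant controls need dimension exponential in $n$, whatever the partition.

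**Key Words.** Metric regularity, Lyusternik-Graves theorem, discrete approximation, control parametrization, lower bounds.

**AMS Subject Classification.** 49J53, 49M25, 46B07, 93B03.

## 1 Introduction

If a bounded linear mapping $A$ between Banach spaces is surjective, the open mapping principle supplies a solution of $Ax=y$ whose norm is at most a constant times $\|y\|$. The theorems of Lyusternik and Graves carry this estimate over to nonlinear mappings close to $A$; see [4]. The solution need not depend linearly on $y$, and this matters for discretization. As $y$ runs through a space of dimension $n$, the solutions of small norm may have to span a much larger space. The subject of this paper is how much larger.

Throughout, $L^\infty$ is the real space of essentially bounded functions on a measure space. This includes vector functions with the maximum norm. The closed unit ball of the domain of a mapping is $\mathbb B$, and $\mathbb B_a(x)=x+a\mathbb B$. The Euclidean norm is $|\cdot|$, and $c,c_1$ are positive absolute constants.

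**Definition 1.** A mapping $G:X\rightrightarrows Y$ with $\bar y\in G(\bar x)$ is *metrically regular* at $\bar x$ for $\bar y$ if, for some $\kappa$,
$$d(x,G^{-1}(y))\le\kappa\, d(y,G(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$
The *regularity modulus* is the infimum of these $\kappa$, and is $+\infty$ if there are none.

For a bounded linear $A$ the modulus does not depend on the point, and we write $\operatorname{reg}A$. If $A:X\to\mathbb R^n$ and $E$ is a closed subspace of $X$, the separation theorem gives
$$\frac1{\operatorname{reg}(A|_E)}=\min_{|y|=1}H_E(y),\qquad H_E(y):=\sup_{u\in E\cap\mathbb B}\langle y,Au\rangle. \tag{1}$$

Dontchev and Veliov [5, Theorem 2] proved that metric regularity of $f+F$ survives an approximation of $f$ and of the reference point, with explicit constants. In their study of control problems in $L^\infty$ [5, Section 4], they report that they could not find an analogous theorem in which $X$ and $Y$ are replaced by subspaces $X_N$ and $Y_N$. They illustrate the difficulty with a function on $\mathbb R^2$ that loses regularity on one line.

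In that example another line would do. The question is therefore what the *best* choice of $X_N$ can achieve for a given space of right sides of dimension $n$. If $A$ is invertible, or if $X$ is a Hilbert space, dimension $n$ suffices. In general one can lift an $\varepsilon$-net of the set of right sides, which gives the standard bound $(1+2/\varepsilon)^n$. We show that in $L^\infty$ the logarithm of the necessary dimension lies, in the worst case, between multiples of $\sqrt n$ and of $\sqrt n\ln n$.

The closest results we know come from two other fields. In Banach space theory, Figiel, Johnson and Schechtman [6] obtained bounds exponential in $n$ for factorizations of natural embeddings of Euclidean spaces into $L^1$. Those bounds concern bounded linear operators, whereas our subspaces need not be ranges of uniformly bounded projections. Bourgain, Lindenstrauss and Milman [2] and Talagrand [13] approximated the set $A(\mathbb B)$ by sums of few segments, $O(n\ln n)$ in [13]. This replaces $A$ by another mapping and does not give a restriction of $A$.

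In communication complexity, the exponents $n$ and $\sqrt n$ are familiar from the classical and quantum costs of the gap Hamming distance problem; see Chakrabarti and Regev [3] and Razborov [12]. Our lower bound follows the pattern of [12], in which a matrix of small rank is averaged into a polynomial in one variable. Our upper bound uses a unitary operator devised by Kothari and O'Donnell [8] for quantum mean estimation. We have not found the exact constant, or a subexponential bound valid for all mappings on $L^\infty$, in either literature. The proofs below need no background in quantum computing.

Section 2 contains the upper bound and the resulting Lyusternik-Graves theorem. The central result, the lower bound, is in Section 3, with a construction showing that it is sharp. Section 4 gives consequences for control problems and two open questions.

## 2 Theorems of Lyusternik-Graves type on subspaces

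We begin with the linear case. The statement involves no norm in the range.

**Theorem 1.** *For every bounded linear mapping $A:L^\infty\to\mathbb R^n$ and every $\varepsilon\in(0,1)$ there is a subspace $E\subset L^\infty$ such that*
$$\dim E\le\exp\big(c\,\varepsilon^{-3}\sqrt n\,\ln(n+1)\big) \tag{2}$$
*and $A(E\cap\mathbb B)\supset(1-\varepsilon)A(\mathbb B)$. In particular, $\operatorname{reg}(A|_E)\le(1-\varepsilon)^{-1}\operatorname{reg}A$ for every norm on $\mathbb R^n$.*

The idea is to make a near maximizer of $\langle y,Au\rangle$ over $\mathbb B$ a polynomial of degree $O(\sqrt n)$ in suitable barycentric coordinates of $y$. The coefficients of this polynomial will span $E$.

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^k$. For $v\in\mathbb R^k$ and $\sigma\in\Delta$, put
$$\bar v=\sum_l\sigma_lv_l,\qquad s=\Big(\sum_l\sigma_lv_l^2\Big)^{1/2}.$$
The following lemma is a polynomial counterpart of the algorithm in [8], in the spirit of [1]. The operator $W$ in its proof comes from [8].

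**Lemma 1.** *Let $\eta,\delta\in(0,1)$ and $v\in[-1,1]^k$. There is a real polynomial $Q_v$ on $\mathbb R^k$, of degree at most $c/(\eta^2\delta)$, such that for all $\sigma\in\Delta$,*
$$|Q_v(\sigma)|\le1\quad\text{and}\quad \bar v\,Q_v(\sigma)\ge(1-\eta)|\bar v|-\delta(s+\delta). \tag{3}$$

**Proof.** Put $\gamma=\eta/21$ and $\delta'=\gamma\delta/4$. By Jackson's theorem, a function with Lipschitz constant $L$ on $[-1,1]$ can be uniformly approximated within $cL/d$ by a polynomial of degree $d$. Apply this to $\max\{-1,\min\{1,x/\delta'\}\}$ with error $\gamma/2$, and divide by $1+\gamma/2$. We obtain a real polynomial $q$ of degree $O(1/(\gamma^2\delta))$ such that
$$|q|\le1\text{ on }[-1,1],\qquad \operatorname{sign}(x)\,q(x)\ge1-\gamma\ \text{ for }\delta'\le|x|\le1.$$

Let $\mathbf 1=(1,\dots,1)^{\mathsf T}$. For $\lambda>0$ define
$$R=2\,\mathbf 1\sigma^{\mathsf T}-I,\qquad D=\operatorname{diag}\Big(\frac{1+i\lambda v_l}{1-i\lambda v_l}\Big),\qquad S=\frac{RD-D^{-1}R}{2i},$$
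and
$$P_\lambda(\sigma)=\operatorname{Re}\big(\sigma^{\mathsf T}q(S)\mathbf 1\big).$$
This is a polynomial in $\sigma$ of degree at most $\deg q+1$, with coefficients continuous in $\lambda$.

Fix $\sigma\in\Delta$. Coordinates with $\sigma_l=0$ do not affect $P_\lambda(\sigma)$, so we discard them and use the Hilbert norm $\|x\|^2=\sum\sigma_l|x_l|^2$. In this norm $\mathbf 1$ is a unit vector, $R$ is an orthogonal reflection, $W=RD$ is unitary, and $S=(W-W^*)/(2i)$. Hence $|P_\lambda(\sigma)|\le1$.

For $\psi=\mathbf 1-i\lambda v$ we compute
$$W\psi=R(\mathbf 1+i\lambda v)=\psi+2i\lambda\bar v\,\mathbf 1=(1+2i\lambda\bar v)\psi-2\lambda^2\bar v\,v.$$
Suppose that $\lambda|\bar v|\ge\delta'$. Let $\Pi$ be the spectral projection of $W$ for the eigenvalues $\zeta$ with $|\operatorname{Im}\zeta-2\lambda\bar v|>\lambda|\bar v|$. The last identity gives $\lambda|\bar v|\,\|\Pi\psi\|\le2\lambda^2|\bar v|s$. Since $\|\psi-\mathbf 1\|=\lambda s$, it follows that $\|\Pi\mathbf 1\|\le3\lambda s$. Every other eigenvalue satisfies $\operatorname{sign}(\bar v)\operatorname{Im}\zeta\ge\delta'$. Expanding $\mathbf 1$ in eigenvectors, we obtain
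$$\operatorname{sign}(\bar v)P_\lambda(\sigma)\ge1-\gamma-18\lambda^2s^2\quad\text{whenever }\lambda|\bar v|\ge\delta'. \tag{4}$$

The right scale $\lambda$ depends on $s$, so we now average over scales. Let $r=\lceil\pi/(2\gamma\delta)\rceil$ and consider the Fejér kernel
$$K(x)=\frac{\sin^2rx}{r\sin^2x}=\sum_{|l|<r}\Big(1-\frac{|l|}r\Big)e^{2ilx}.$$
The function $K/\pi$ is a probability density on $[-\pi/2,\pi/2]$. There $K(x)\le\pi^2/(4rx^2)$, so the mass outside $[-\delta,\delta]$ is at most $\pi/(2r\delta)\le\gamma$. With $\theta=\arcsin s$, set
$$Q_v(\sigma)=\frac1\pi\int_{-\pi/2}^{\pi/2}K(\theta-\alpha)P_{\lambda(\alpha)}(\sigma)\,d\alpha,\qquad\lambda(\alpha)=\frac\gamma{|\sin\alpha|+\delta}.$$
Then $|Q_v|\le1$ on $\Delta$. Since $\lambda(\cdot)$ is even, $\theta$ enters only through $\cos2l\theta$ with $|l|<r$. These are polynomials of degree less than $r$ in $\cos2\theta=1-2s^2$, which is affine in $\sigma$. Thus $Q_v$ is a polynomial of degree at most $r+\deg q$.

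If $|\bar v|<\delta(s+\delta)/2$, then (3) follows from $|Q_v|\le1$. Otherwise, use periodicity to center the interval of integration at $\theta$. For $|\alpha-\theta|\le\delta$ we have $s\le|\sin\alpha|+\delta\le2(s+\delta)$. Therefore $\lambda(\alpha)s\le\gamma$ and $\lambda(\alpha)|\bar v|\ge\delta'$. By (4),
$$\operatorname{sign}(\bar v)Q_v(\sigma)\ge1-\gamma-18\gamma^2-2\gamma\ge1-\eta,$$
which proves (3). □

**Proof of Theorem 1.** Replacing $\mathbb R^n$ by the range of $A$, we may assume that $A$ is onto and $n\ge1$. Put $\eta=\varepsilon/10$ and $H=H_{L^\infty}$.

*Step 1: a partition and a change of coordinates.* For each unit vector $y$, some simple function $u\in\mathbb B$ satisfies $\langle y,Au\rangle>(1-\eta)H(y)$. The inequality persists near $y$, so finitely many simple functions serve the whole sphere. Take a finite measurable partition $\{T_j\}$ on whose cells they are all constant, and let $a_j=A(\chi_{T_j})$. Then
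$$\|y\|_0:=\sum_j|\langle y,a_j\rangle|\ge(1-\eta)H(y)\quad\text{for all }y. \tag{5}$$
Discard the cells with $a_j=0$. The functions constructed below vanish on them.

The claim is invariant under linear changes of coordinates in $\mathbb R^n$, and we use those of Lewis [11]. Maximize $\det T$ over the compact set of matrices with $\sum_j|Ta_j|\le\sqrt n$, and replace $A$ by $TA$. By the Lagrange multiplier rule, $\sum_ja_ja_j^{\mathsf T}/|a_j|$ is then a multiple of $I$. Its trace is $\sqrt n$. Setting $w_j=|a_j|/\sqrt n$ and $b_j=a_j/w_j$, we get
$$\sum_jw_j=1,\qquad|b_j|=\sqrt n,\qquad\sum_jw_jb_jb_j^{\mathsf T}=I. \tag{6}$$
These relations imply $\|y\|_0\le|y|\le\sqrt n\|y\|_0$. In particular, the norm $\|\cdot\|_*$ dual to $\|\cdot\|_0$ satisfies $|\xi|\le\|\xi\|_*$.

*Step 2: barycentric coordinates.* We claim that there are $k=24n^4$ vectors $z_l$ such that
$$|z_l|=4\sqrt n,\qquad\{y:\|y\|_0\le1\}\subset\operatorname{co}\{z_1,\dots,z_k\}. \tag{7}$$
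A crude form of the random sampling used in [2, 13] suffices. For $\|\xi\|_*=1$ let $J_\xi=\{j:|\langle\xi,b_j\rangle|>1/2\}$, and choose $y$ with $\|y\|_0=\langle\xi,y\rangle=1$. By (6) and the Cauchy-Schwarz inequality,
$$1=\sum_jw_j\langle\xi,b_j\rangle\langle y,b_j\rangle\le\frac12+\sqrt n\sum_{j\in J_\xi}w_j|\langle y,b_j\rangle|\le\frac12+n\Big(\sum_{j\in J_\xi}w_j\Big)^{1/2}.$$
Hence $J_\xi$ has weight at least $1/(4n^2)$.

The unit sphere of $\|\cdot\|_*$ has a $1/(4\sqrt n)$-net, in that norm, with at most $(1+8\sqrt n)^n$ points. Draw $12n^4$ indices independently with probabilities $w_j$. The probability that they miss $J_\xi$ for some $\xi$ in the net is at most $(1+8\sqrt n)^ne^{-3n^2}<1$. Fix a draw that meets all these sets, and let the $z_l$ be the vectors $\pm4b_j$ for the indices drawn. For every $\xi$ with $\|\xi\|_*=1$ we then have $\max_l\langle\xi,z_l\rangle\ge4(\frac12-\frac14)=1$. Separation gives (7).

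*Step 3: the subspace.* Define $v^j\in[-1,1]^k$ by $v^j_l=\langle b_j,z_l\rangle/(4n)$. Apply Lemma 1 with $\delta=\eta/\sqrt n$, and put
$$u_\sigma=\sum_jQ_{v^j}(\sigma)\chi_{T_j}\in\mathbb B,\qquad\sigma\in\Delta.$$
This is a polynomial in $\sigma$ of degree $d\le c\sqrt n/\eta^3$ with coefficients in $L^\infty$. Let $E$ be the span of these coefficients. Then $\dim E\le(k+1)^d$, which gives (2).

Let $\|y\|_0=1$, and use (7) to write $y=\sum_l\sigma_lz_l$ with $\sigma\in\Delta$. The quantities in Lemma 1 satisfy
$$\bar v^j=\frac{\langle y,b_j\rangle}{4n},\qquad\sum_jw_js_j^2=\sum_l\sigma_l\frac{|z_l|^2}{16n^2}=\frac1n.$$
Consequently, by (3),
$$\langle y,Au_\sigma\rangle=4n\sum_jw_j\bar v^jQ_{v^j}(\sigma)\ge1-\eta-4n\delta\big(n^{-1/2}+\delta\big)\ge1-9\eta.$$
Together with (5), this gives $H_E\ge(1-\varepsilon)H$. Since $A(E\cap\mathbb B)$ is convex and compact, the required inclusion follows. □

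We now pass to the generalized equation $f(x)-C\ni0$, where $C$ is a closed convex cone in a Banach space $Y$. Equations correspond to $C=\{0\}$.

**Theorem 2.** *Let $A:L^\infty\to Y$ be bounded and linear, and suppose that every $y\in Y$ belongs to $Ax-C$ for some $x$ with $\|x\|\le\kappa\|y\|$. Let $P$ be a bounded projection of $Y$ onto an $n$-dimensional subspace $Y_n$, with $P(C)\subset C$. Let $\varepsilon\in(0,1)$ and $\mu\ge0$ satisfy $\varepsilon+\kappa\mu\|P\|<1$, and put*
$$\kappa'=\frac\kappa{1-\varepsilon-\kappa\mu\|P\|}.$$
*Then there is a subspace $E$ satisfying* (2) *with the following property. For every subspace $\tilde X\supset E$ of $L^\infty$ and every $f:L^\infty\to Y$ such that*
$$\|f(x)-f(x')-A(x-x')\|\le\mu\|x-x'\|\quad\text{for }x,x'\in\mathbb B_a(\bar x), \tag{8}$$
*the mapping $\tilde G:\tilde X\rightrightarrows Y_n$, $\tilde G(x)=Pf(x)-(C\cap Y_n)$, satisfies*
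$$d(x,\tilde G^{-1}(y))\le\kappa'd(y,\tilde G(x))$$
*whenever $x\in\tilde X\cap\mathbb B_{a/2}(\bar x)$, $y\in Y_n$, and the right side is at most $a/2$.*

**Proof.** Take $E$ from Theorem 1, applied to $PA$. Every $r\in Y_n$ can then be written as $r=PAe-z$ with $e\in E$, $z\in C\cap Y_n$ and $\|e\|\le\kappa\|r\|/(1-\varepsilon)$.

We run the iteration of Graves. Let $x_0=x$, and choose $z_0\in C\cap Y_n$ so that $r_0=y-Pf(x_0)+z_0$ has norm $d(y,\tilde G(x))$. Given $r_j=y-Pf(x_j)+z_j$, write $r_j=PAe_j-z$ as above, and set $x_{j+1}=x_j+e_j$ and $z_{j+1}=z_j+z$. Then
$$r_{j+1}=P\big(Ae_j+f(x_j)-f(x_{j+1})\big).$$
By induction and (8), $\|r_j\|\le\rho^j\|r_0\|$ with $\rho=\kappa\mu\|P\|/(1-\varepsilon)<1$, and the partial sums of $\sum\|e_j\|$ are at most $\kappa'\|r_0\|\le a/2$. The iterates thus stay in $\mathbb B_a(\bar x)$ and converge to some $\hat x\in x+E$. This point satisfies $y\in\tilde G(\hat x)$ and $\|\hat x-x\|\le\kappa'\|r_0\|$. □

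If $f(\bar x)\in C$, then $d(0,\tilde G(x))\le\|P\|(\|A\|+\mu)\|x-\bar x\|$ for $x\in\tilde X\cap\mathbb B_a(\bar x)$. So when $d(\bar x,\tilde X)$ is small, Theorem 2 gives a discrete solution with error proportional to this distance, for any closed $\tilde X\supset E$. The constants depend on the discretization only through $\|P\|$.

Theorem 1 does not extend to all Banach spaces. On $L^1$ of the unit sphere in $\mathbb R^n$, $n\ge 2$, the mapping $Ax=\int\theta\,x(\theta)\,d\theta$ has norm and modulus one. If $e_1,\dots,e_N$ is an Auerbach basis of $E$, every $x\in E\cap\mathbb B$ satisfies $|x|\le\sum|e_j|$ a.e. Hence, for $|y|=1$ and $s\in(0,1)$,
$$H_E(y)\le s+\sum_j\int_{|\langle y,\theta\rangle|>s}|e_j(\theta)|\,d\theta.$$
By the standard estimate for spherical caps, the mean of the right side over $y$ is at most $s+2Ne^{-ns^2/2}$. Taking $s=1/(2\kappa)$, we see that $\operatorname{reg}(A|_E)\le\kappa$ forces $N\ge e^{n/(8\kappa^2)}/(4\kappa)$.

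## 3 A lower bound for all subspaces

Let $n=2\nu\ge2$, identify $\mathbb R^n$ with $\mathbb C^\nu$, and consider $\nu$ oscillators driven by one real control $u\in L^\infty(0,1)$:
$$\dot p_j=-i\omega_jp_j+\sqrt2\,u,\qquad p_j(0)=0,\qquad\omega_j=2\pi(2n)^j,\quad j=1,\dots,\nu. \tag{9}$$
The endpoint mapping is
$$A_nu=p(1)=\int_0^1a(t)u(t)\,dt,\qquad a(t)=\sqrt2\,(e^{i\omega_jt})_{j=1}^\nu.$$
The $n$ real components of $a$ are orthonormal in $L^2(0,1)$, and $|a(t)|=\sqrt n$. In particular, $\|A_n\|\le1$.

In any nontrivial integer relation $\sum l_j\omega_j=0$, the first nonzero $l_j$ is divisible by $2n$. Therefore
$$\sum_jl_j\omega_j\ne0\quad\text{if }l\in\mathbb Z^\nu\setminus\{0\}\text{ and either }\max_j|l_j|<2n\text{ or }\sum_j|l_j|\le4. \tag{10}$$
It follows that the fourth moment of $\langle y,a(\cdot)\rangle$ is the same as if the phases $\omega_jt$ were independent and uniform. Thus
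$$\int_0^1\langle y,a\rangle^2dt=1,\qquad\int_0^1\langle y,a\rangle^4dt\le3\qquad\text{for }|y|=1. \tag{11}$$
Hölder's inequality gives $\int_0^1|\langle y,a\rangle|\,dt\ge1/\sqrt3$, so by (1),
$$\operatorname{reg}A_n\le\sqrt3\quad\text{for every even }n.$$

Denote by $\kappa_n(N)$ the infimum of $\operatorname{reg}(A_n|_E)$ over all subspaces $E\subset L^\infty(0,1)$ of dimension at most $N$. For $\varphi\in\mathbb T^\nu=(\mathbb R/2\pi\mathbb Z)^\nu$, let $y(\varphi)$ be the unit vector $\nu^{-1/2}(e^{i\varphi_j})_j$. The measure $d\varphi$ is normalized to have total mass one.

**Theorem 3.** *For every even $n\ge2$, every $N\ge1$ and every subspace $E\subset L^\infty(0,1)$ of dimension at most $N$,*
$$\int_{\mathbb T^\nu}H_E(y(\varphi))\,d\varphi\le\mu_n(N):=\frac2\pi\cdot\frac{\ln N+4}{(1-1/n)\sqrt n}. \tag{12}$$
*Consequently,*
$$\kappa_n(N)\ge\frac\pi2\Big(1-\frac1n\Big)\frac{\sqrt n}{\ln N+4}. \tag{13}$$

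Thus a restriction with modulus at most $\kappa$ requires
$$\dim E\ge\exp\Big(\frac{\pi(1-1/n)\sqrt n}{2\kappa}-4\Big),$$
and for fixed $\varepsilon$ the exponent in (2) is optimal up to the factor $\ln(n+1)$. The cause is not a failure to resolve the high frequencies. The space $E$ may contain all components of $a$, and with the $L^2$ norm these $n$ functions alone give modulus one.

The proof uses the following variant of Bernstein's inequality. It is obtained by the residue argument behind the classical interpolation formula of M. Riesz.

**Lemma 2.** *If a polynomial $g$ satisfies $|g|\le1$ on $(-1,1)$ and $|g|\le M$ on the closed unit disc, where $M>0$, then*
$$|g'(0)|\le\frac4\pi(1+\operatorname{arsinh}M).$$

**Proof.** Put $\beta=\pi/4$ and define $\tau>0$ by $\sinh\tau\beta=M$. The function $\tanh$ maps the strip $|\operatorname{Im}w|\le\beta$ into the closed unit disc, and the real line into $(-1,1)$. Consider
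$$\Phi(w)=\frac{g(\tanh w)}{w^2\cos\tau w}.$$
Its residue at $0$ is $g'(0)$. Its other possible poles in the strip are $w_l=(l+\frac12)\pi/\tau$, $l\in\mathbb Z$. The moduli of the residues there add up to at most $\sum_l1/(\tau w_l^2)=\tau$.

Integrate $\Phi/(2\pi i)$ around the rectangle $|\operatorname{Re}w|\le j\pi/\tau$, $|\operatorname{Im}w|\le\beta$, where $j$ is a positive integer. On the vertical sides $|\cos\tau w|\ge1$, so their contribution tends to zero as $j\to\infty$. On the horizontal sides $|\cos\tau w|\ge M$, so their contribution is at most
$$\frac1\pi\int_{-\infty}^\infty\frac{dx}{x^2+\beta^2}=\frac1\beta.$$
Hence $|g'(0)|\le\tau+1/\beta$, as claimed. □

**Proof of Theorem 3.** Fix $\varepsilon>0$. By continuity and compactness there is a Borel mapping $\varphi\mapsto u_\varphi\in E\cap\mathbb B$, with finitely many values, such that
$$\langle y(\varphi),A_nu_\varphi\rangle\ge H_E(y(\varphi))-\varepsilon.$$
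For complex $z$ define
$$k_z(\theta)=\sum_{|l|<n}\Big(1-\frac{|l|}n\Big)z^{|l|}e^{il\theta},\qquad R_z(\varphi,t)=\prod_{j=1}^\nu k_z(\omega_jt-\varphi_j),$$
and consider the polynomial
$$g(z)=\int_{\mathbb T^\nu}\int_0^1u_\varphi(t)R_z(\varphi,t)\,dt\,d\varphi.$$

For $z\in(-1,1)$, the function $k_z$ is the convolution of a Poisson kernel with a Fejér kernel. It is nonnegative and has mean one. Hence $R_z$ is a probability density, and $|g(z)|\le1$.

For complex $z$ with $|z|\le1$ we have
$$R_z(\varphi,t)=\sum_{\max|l_j|<n}\gamma_l(z)\,e^{i(l\cdot\omega)t}e^{-il\cdot\varphi},\qquad|\gamma_l(z)|\le1.$$
By (10), both families of exponentials are orthonormal. The integral operator $T_z:L^2(0,1)\to L^2(\mathbb T^\nu)$ with kernel $R_z$ therefore has norm at most one. Take an $L^2$-orthonormal basis $\{e_j\}$ of $E$ and write $u_\varphi=\sum_j\alpha_j(\varphi)e_j$. Then $\sum_j\|\alpha_j\|_{L^2}^2\le1$, and
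$$|g(z)|=\Big|\sum_j\int_{\mathbb T^\nu}\alpha_j\,T_ze_j\,d\varphi\Big|\le\sum_j\|\alpha_j\|_{L^2}\le\sqrt N.$$
Since $\operatorname{arsinh}\sqrt N\le\frac12\ln N+1$, Lemma 2 gives $|g'(0)|\le\frac2\pi(\ln N+4)$.

On the other hand,
$$\partial_zR_z(\varphi,t)\big|_{z=0}=\Big(1-\frac1n\Big)\sum_j2\cos(\omega_jt-\varphi_j)=\Big(1-\frac1n\Big)\sqrt n\,\langle y(\varphi),a(t)\rangle,$$
so that
$$g'(0)\ge\Big(1-\frac1n\Big)\sqrt n\,\Big(\int_{\mathbb T^\nu}H_E(y(\varphi))\,d\varphi-\varepsilon\Big).$$
Letting $\varepsilon\to0$ proves (12). Then (13) follows from (1). □

The space $E$ in Theorem 2 serves all functions $f$ satisfying (8). The lower bound applies to such a space even if only solvability of the discrete equations is required. Indeed, let $\dim E\le N$ and choose a unit vector $y$ with $H_E(y)\le\mu_n(N)$. By the Hahn-Banach theorem, the functional $\langle y,A_n\cdot\rangle$ on $E$ extends to a functional $\ell$ on $L^\infty$ of norm at most $\mu_n(N)$. The mapping $f(u)=A_nu-\ell(u)y$ satisfies (8) with $\mu=\mu_n(N)$, and $f(E)$ is orthogonal to $y$. Hence $f(u)=ty$ has no solution in $E$ for any $t\ne0$. Yet if $\ln N=o(\sqrt n)$, then $\mu\to0$ and $\operatorname{reg}f\le\sqrt3+o(1)$.

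Our next result shows that (13) is sharp, including its constant.

**Theorem 4.** (i) *If $n\to\infty$ through even integers, $\ln N/\ln n\to\infty$ and $\ln N/\sqrt n\to0$, then*
$$\kappa_n(N)=\Big(\frac\pi2+o(1)\Big)\frac{\sqrt n}{\ln N}.$$
(ii) *For all sufficiently large even $n$ and $n^5\le N\le e^{\sqrt n}$, we have $\kappa_n(N)\le c\sqrt n/\ln N$.*

We use the Johnson-Lindenstrauss lemma [7] in the following form. Given $L$ vectors in the unit ball of a Hilbert space and $\varepsilon\in(0,1)$, there are $L$ vectors in a Euclidean space of dimension at most $c\,\varepsilon^{-2}\ln(L+1)$ with the same pairwise inner products up to an error $\varepsilon$. Its use for reducing the rank of a matrix is standard; see [10]. The tensor construction below is Krivine's [9].

**Proof.** Fix $r\in(0,1)$ and $0<\tau\le\sqrt n$, and let
$$g(z)=\sin\big(\tau\operatorname{artanh}(rz)\big)=\sum_kg_kz^k.$$
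In the open unit disc $|\operatorname{Im}\operatorname{artanh}w|<\pi/4$. Cauchy's estimate therefore gives $|g_k|\le r^ke^{\pi\tau/4}$, and
$$\sum_k|g_k|\le\Gamma:=\frac{e^{\pi\tau/4}}{1-r}.$$
On $[-1,1]$ we have $|g|\le1$ and $|g'|\le\sqrt n/(1-r)$.

Let $\mathcal N$ be an $n^{-2}$-net of the unit sphere of $\mathbb R^n$ with at most $(3n^2)^n$ points. For $y,b\in\mathcal N$, the number $g(\langle y,b\rangle)$ is the inner product of
$$\bigoplus_k\operatorname{sign}(g_k)|g_k|^{1/2}y^{\otimes k}\quad\text{and}\quad\bigoplus_k|g_k|^{1/2}b^{\otimes k}.$$
Both vectors have norm at most $\sqrt\Gamma$. The Johnson-Lindenstrauss lemma with $\varepsilon=1/(n\Gamma)$ yields a matrix $M$ on $\mathcal N\times\mathcal N$ such that
$$|M(y,b)-g(\langle y,b\rangle)|\le\frac1n,\qquad\operatorname{rank}M\le c_1n^4\Gamma^2,$$
where we may take $c_1\ge1$. Choose a measurable $b(t)\in\mathcal N$ within $n^{-2}$ of $a(t)/\sqrt n$. The functions
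$$u_y(t)=\frac{M(y,b(t))}{1+1/n},\qquad y\in\mathcal N,$$
belong to $\mathbb B$ and span a space $E$ of dimension at most $c_1n^4\Gamma^2$.

Let $|y|=1$, and take $y'\in\mathcal N$ within $n^{-2}$ of $y$. Writing $h=\langle y,a\rangle$, we have
$$\big|u_{y'}(t)-g(h(t)/\sqrt n)\big|\le\frac2n+\frac{2\sqrt n}{(1-r)n^2}\le\frac4{(1-r)n}.$$
For $x\in[0,1]$ we have $rx\le\operatorname{artanh}(rx)\le x\operatorname{artanh}r$. Since $g$ is odd and $\sin\theta\ge\theta-\theta^3/6$ for $\theta\ge0$,
$$xg(x)\ge\tau rx^2-\tfrac16(\tau\operatorname{artanh}r)^3x^4\quad\text{on }[-1,1].$$
Substitute $x=h(t)/\sqrt n$ and integrate. By (11),
$$H_E(y)\ge\int_0^1hu_{y'}\,dt\ge\frac\tau{\sqrt n}\Big(r-\frac{\tau^2(\operatorname{artanh}r)^3}{2n}\Big)-\frac4{(1-r)n}. \tag{14}$$

Now choose $\tau$ so that $c_1n^4\Gamma^2=N$, that is,
$$\tau=\frac2\pi\Big(\ln N-4\ln n-\ln\frac{c_1}{(1-r)^2}\Big).$$
In both cases of the theorem, $0<\tau\le\sqrt n$ for large $n$. In case (i), the right side of (14) equals $(r+o(1))\frac{2\ln N}{\pi\sqrt n}$. Since $r<1$ is arbitrary, (1) and (13) give the claim. In case (ii), take $r=1/2$. The expression in parentheses in (14) exceeds $2/5$, and $\tau\ge\frac1{10}\ln N$ for large $n$. The last term of (14) is negligible, and (ii) follows. □

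In particular, for every sufficiently large fixed $\kappa$, the least dimension on which $A_n$ has modulus at most $\kappa$ is $\exp(\Theta(\sqrt n))$.

## 4 Consequences and open questions for discretization in optimal control

Consider the problem
$$\text{maximize }\langle y,p(1)\rangle\quad\text{subject to}\quad\dot p=M(t)p+B(t)u,\quad p(0)=0,\quad u(t)\in[-1,1]^m, \tag{15}$$
where $p(t)\in\mathbb R^n$ and $M,B$ are integrable. A linear parametrization of the controls adds the constraint $u\in E$ for a finite-dimensional space $E$. The optimal value then becomes $H_E(y)$, computed for the endpoint mapping. As in the definition of metric regularity, one space $E$ has to serve all $y$.

By Theorem 1, every such system has a parametrization of dimension (2) that attains at least $1-\varepsilon$ times the optimal value for all $y$. The bound depends neither on $m$ nor on the size or smoothness of the coefficients.

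For the oscillators (9), the optimal value is at least $1/\sqrt3$ for every unit $y$. By (12) and Markov's inequality, any parametrization of dimension $N$ attains at most $\sqrt{\mu_n(N)}$ for all objectives $y(\varphi)$, except on a set of $\varphi$ of measure at most $\sqrt{\mu_n(N)}$. With $\exp(o(\sqrt n))$ parameters, therefore, almost the whole value is lost for most of these objectives. This statement involves only the constraint $|u|\le1$, so it does not depend on the norm given to the controls.

The piecewise constant controls used in [5] do much worse than the best subspaces, even when the mesh is replaced by an arbitrary partition. The next bound is an elementary relative of the exponential estimates in [6].

**Theorem 5.** *Let $E$ consist of the functions that are constant on each cell of a measurable partition of $[0,1]$ into $N$ sets. If $\operatorname{reg}(A_n|_E)\le\kappa$, then $N\ge\exp\big(n/(4\kappa^2)\big)$.*

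**Proof.** For $|s|\le1$ we have $e^{xs}\le\cosh x+s\sinh x$. Apply this to each term of
$$\langle y,a(t)\rangle=\sum_j\sqrt2|y_j|\cos(\omega_jt-\arg y_j).$$
Multiplying, integrating and using (10), we obtain
$$\int_0^1e^{\langle y,a(t)\rangle}dt\le\prod_j\cosh(\sqrt2|y_j|)\le e^{|y|^2}\quad\text{for all }y.$$
Ignore null cells. Let $w_k$ be the measure of the $k$-th cell and $\bar a_k$ the mean of $a$ over it. Jensen's inequality gives $w_ke^{\langle y,\bar a_k\rangle}\le e^{|y|^2}$, and the choice $y=\bar a_k/2$ yields $|\bar a_k|^2\le4\ln(1/w_k)$.

Since $H_E(y)=\sum_kw_k|\langle y,\bar a_k\rangle|$, the mean of $H_E^2$ over the unit sphere is at most
$$\frac1n\sum_kw_k|\bar a_k|^2\le\frac4n\sum_kw_k\ln\frac1{w_k}\le\frac{4\ln N}n.$$
By (1), this mean is at least $\kappa^{-2}$. □

For instance, with $N=\lfloor e^{\sqrt n}\rfloor$ parameters, the subspaces of Theorem 4 have bounded modulus, while every partition gives modulus at least $n^{1/4}/2$.

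These results concern equations and constraint systems, such as a control system with a prescribed terminal state. They limit any general extension of [5, Theorem 2] to subspaces. They make no claim about the Pontryagin system studied in [5], and Theorem 2 does not cover an arbitrary set-valued $F$.

We leave two questions open. The first is whether the factor $\ln(n+1)$ in (2) can be removed. For the oscillators it can, if a large fixed loss in the modulus is allowed, but we do not know this for a general mapping. The second is the corresponding worst-case growth in $L^p$ for $1<p<\infty$, $p\ne2$. The growth is linear in $n$ for $p=2$, exponential for $p=1$, and $\exp(n^{1/2+o(1)})$ for $p=\infty$.
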